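\documentclass[a4paper]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\pow}{\operatorname{pow}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\up}{{\uparrow}}

\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\title{Frankl's Conjecture for Families of Density at Least $5/48$, via the Structure of NonFC-Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Frankl's conjecture asserts that a finite union-closed family with a nonempty member has an element lying in at least half of its sets. We prove it for every such family of at least $\frac{5}{48}2^n$ subsets of an $n$-element set. The best bound we know in the literature is $(\frac12-c)2^n$, for a small $c>0$, due to Karpas. Our proof rests on a description, valid for every $n$, of the families that are not Frankl-complete (FC): each of them splits into layers whose up-closures have density below $1/3$. The result reaches well below the sizes that force an FC-subfamily, since nonFC-families of density $13/64$ exist for all $n\ge6$. We also show that $2^{n/2-c\sqrt{n\ln n}}$ uniformly random subsets form, with probability tending to one, an FC-family for fixed $0<c<\frac12$ and a nonFC-family for fixed $c>\frac12$.
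\end{abstract}

\maketitle

\section{Introduction}

An element is \emph{abundant} in a family of sets if it belongs to at least half of the members. \emph{Frankl's conjecture} says that every finite union-closed family with a nonempty member has an abundant element. It has been open since 1979; see the survey of Bruhn and Schaudt \cite{BS}.

The conjecture is known for universes of at most $11$ elements \cite{BM} and, with computer help, for $12$ elements \cite{VZ}. It is also known for very large families. Call $|F|/2^n$ the \emph{density} of a family $F$ over $n$ elements. Balla, Bollob\'as and Eccles \cite{BBE} settled densities at least $2/3$, Eccles \cite{Ecc} lowered this to $2/3-1/104$, and Karpas \cite{Kar} reached $1/2-c$ for a small absolute constant $c>0$.

The proofs for small universes use local configurations. A family $F_c$ is \emph{Frankl-complete} (an \emph{FC-family}) if every union-closed family containing it has an abundant element in $\bigcup F_c$. A counterexample contains no FC-family, and this restricts it so much that an averaging argument can finish the proof. The method has been limited by the need to know which families are FC. Mari\'c, Vu\v ckovi\'c and \v Zivkovi\'c \cite{MVZ} found all minimal FC and maximal nonFC-families over six elements. They observed that the great majority of families are FC, and they expected eight elements to be beyond the reach of their enumeration.

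In this paper we carry out this method over a universe of arbitrary size. Our main result (Theorem~\ref{thm:main}) is that \emph{Frankl's conjecture holds for all union-closed families of density at least $5/48$}, in particular for those with at least $2^n/9$ sets. The proof has three components:
\begin{enumerate}
\item a sufficient condition for being FC that examines one element at a time (Theorem~\ref{thm:FC}),
\item a decomposition of every nonFC-family into layers with small up-closures, which takes the place of a list of maximal nonFC-families (Theorem~\ref{thm:layers}),
\item a lower bound on the average set size in a union-closed family with a small up-closure, which we apply to each layer (Lemma~\ref{lem:layer}).
\end{enumerate}

The third component cannot be replaced by a better FC-test. For every $n\ge6$ there is a union-closed family of density above $13/64$ with no FC-subfamily (Theorem~\ref{thm:nonFC}), and this is almost twice the density that we reach.

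The first component also applies to sparse families. We use it to quantify the observation of \cite{MVZ} that most families are FC: the number of random sets at which a family becomes FC is $2^{n/2-(1/2+o(1))\sqrt{n\ln n}}$ (Theorem~\ref{thm:random}).

\paragraph{Overview of the paper}
Sections~\ref{sec:bg} and~\ref{sec:basic} contain notation and basic notions. Section~\ref{sec:FC} gives the sufficient condition for being FC, and Section~\ref{sec:nonFC} gives the dense nonFC-families. Section~\ref{sec:char} describes the layers and bounds their shares. The main theorem is in Section~\ref{sec:dense}, random families are treated in Section~\ref{sec:random}, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\paragraph{Related work}
Poonen \cite{Poo} characterized FC-families by weight functions. Gao and Yu \cite{GY} showed that all $k$-subsets of an $n$-set form an FC-family when $n\ge 2k-2$. Morris \cite{Mor} classified FC-families over five elements and combined local configurations with averaging to settle nine elements. Our plan follows that proof. Further FC-families were computed by Pulaj \cite{Pul} and by Pulaj and Wood \cite{PW}.

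Reimer \cite{Rei} proved that the average set size in a union-closed family $F$ is at least $\frac12\log_2|F|$, by attaching disjoint intervals to the members. Our cells play the role of his intervals, and Lemma~\ref{lem:layer} is a version of his theorem that takes the up-closure into account. Edge isoperimetry was used for dense families in \cite{BBE,Ecc}, through an estimate of Cz\'edli, Mar\'oti and Schmidt \cite{CMS} that we restate as Lemma~\ref{lem:iso}. Comparing the cube edges that enter and leave a family is the approach of Karpas \cite{Kar}.

Without a density assumption, the entropy method of Gilmer \cite{Gil} gives an element in a constant fraction of the sets. The current bounds are about $0.38288$ \cite{Jia,CS}.

\section{Background and notation}
\label{sec:bg}

All sets and families are finite. We write $[n]=\{0,\ldots,n-1\}$, and $\pow S$ for the powerset of $S$. A family \emph{over} $S$ is a subfamily of $\pow S$. We abbreviate $A\cup\{i\}$ by $A+i$ and $A\setminus\{i\}$ by $A-i$.

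A family over $S$ is an \emph{up-set} if it is closed under taking supersets within $S$, and a \emph{down-set} if it is closed under taking subsets. The \emph{up-closure} $\up F$ is the smallest up-set over $S$ that contains $F$.

An \emph{edge} is a pair $(Y,j)$ with $Y\subseteq S$ and $j\in S\setminus Y$. It \emph{leaves} a family $R$ if $Y\in R$ and $Y+j\notin R$. It \emph{enters} $R$ if $Y\notin R$ and $Y+j\in R$. Let $\partial^+R$ be the number of edges that leave $R$, and $\partial R$ the number that leave or enter it. For a down-set the two numbers agree.

The edge-isoperimetric theorem \cite{Har,Hart} states that, among families of $s$ sets over $[m]$, the value $\partial R$ is minimized by the sets whose characteristic vectors are the binary expansions of $0,\ldots,s-1$. We need the following consequence (cf.\ \cite{CMS}).

\begin{lemma}\label{lem:iso}
Let $R$ be a family over an $m$-element set.
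\begin{enumerate}
\item If $|R|\le\frac23 2^m$, then $\partial R\ge|R|$.
\item If $|R|\le\frac13 2^m$, then $\partial R\ge2|R|$.
\end{enumerate}
\end{lemma}

\section{Basic notions}
\label{sec:basic}

\subsection{Union-Closed Families}

A family is \emph{union-closed} if it contains the union of any two of its members. It need not contain the empty set.

\begin{definition}
Let $F$ be a union-closed family over $S$. The \emph{interior} $\intr X$ of a set $X\in\up F$ is the largest member of $F$ contained in $X$. The \emph{cell} of a member $Z\in F$ is
\[
C(Z)=\{T\subseteq S\setminus Z:\ \intr(Z\cup T)=Z\}.
\]
\end{definition}

\begin{lemma}\label{lem:cells}
Let $F$ be a union-closed family over $S$, and let $Z,Z'\in F$.
\begin{enumerate}
\item $C(Z)$ is a nonempty down-set. Each $X\in\up F$ has exactly one representation as the union of a member of $F$ and a set in the cell of that member.
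\item If $Z\subseteq W\subseteq Z'$, $\intr W=Z$ and $T\in C(Z')$, then $(W\setminus Z)\cup T\in C(Z)$.
\item If $Z\subseteq Z'$, then $C(Z')\subseteq C(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The interior is monotone under inclusion, so $C(Z)$ is a down-set, and it contains $\emptyset$. The unique representation is $X=\intr X\cup(X\setminus\intr X)$. In part 2, the set $\intr(W\cup T)$ lies both in $W\cup T$ and in $\intr(Z'\cup T)=Z'$. As $T$ is disjoint from $Z'$, it lies in $W$, so it equals $Z$. Part 3 is the case $W=Z$. \qed
\end{proof}

\subsection{Shares}

We use the shares of \cite{MVZ}, mostly with all weights equal to one.

\begin{definition}
The \emph{share} of a family $F$ with respect to a set $S$ is
\[
\sh_S(F)=\sum_{A\in F}\bigl(2|A\cap S|-|S|\bigr)=\sum_{i\in S}\bigl(2\,\#_iF-|F|\bigr),
\]
where $\#_iF$ is the number of members of $F$ containing $i$.
\end{definition}

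If $F$ and $S$ are nonempty and $\sh_S(F)\ge0$, then some element of $S$ is abundant in $F$. If $F$ is a family over $S$, then pairing $Y$ with $Y+i$ gives
\begin{equation}\label{eq:edges}
\sh_S(F)=\#\{\text{edges entering }F\}-\#\{\text{edges leaving }F\}.
\end{equation}
In particular, $\sh_S(F)=\partial F$ when $F$ is an up-set.

\subsection{FC-families}

\begin{definition}
A family $F_c$ is an \emph{FC-family} if every union-closed $F\supseteq F_c$ has an abundant element in $\bigcup F_c$. Otherwise it is a \emph{nonFC-family}.
\end{definition}

A subfamily of a nonFC-family is nonFC. A union-closed FC-family has an abundant element, since it contains itself.

\section{Proving that a Family is FC}
\label{sec:FC}

Our test looks at each element through the up-closure of its link.

\begin{definition}
Let $F$ be a family, $S$ a set and $i\in S$. The \emph{upper link} of $i$ in $S$ is the following up-set over $S-i$:
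\[
L_i^S(F)=\{Y\subseteq S-i:\ i\in A\subseteq Y+i\text{ for some }A\in F\}.
\]
An up-set $G$ over a set $T$ is \emph{absorbing} if $\partial^+R\ge|R|$ for every family $R$ over $T$ that is disjoint from $G$.
\end{definition}

An absorbing up-set is nonempty, since no edge leaves $\pow T$. An up-set that contains an absorbing up-set is absorbing.

\begin{lemma}\label{lem:absorb}
An up-set $G$ over an $m$-element set is absorbing in each of the following cases:
\begin{enumerate}
\item $|G|\ge2^m/3$,
\item $G=\{Y:|Y|\ge k\}$, where $1\le k\le m$ and $m\binom{m-1}{k-1}\ge2^m$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:FC}
Let $F_c$ be a family and $S$ a nonempty set such that $L_i^S(F_c)$ is absorbing for every $i\in S$. Then $\sh_S(F)\ge0$ for every union-closed $F\supseteq F_c$, and $F_c$ is an FC-family. In particular, this holds if $|L_i^S(F_c)|\ge2^{|S|-1}/3$ for every $i\in S$.
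\end{theorem}

The proof spreads each leaving edge over a cell and uses absorption to charge it to entering edges. Lemma~\ref{lem:cells} ensures that no entering edge receives a total charge above one.

\begin{example}
For $F_c=\{\{0,1,2\},\{0,1,3\},\{0,2,3\}\}$ and $S=[4]$, the upper links have $4,3,3,3$ members out of $8$. This recovers Poonen's result \cite{Poo} that $F_c$ is FC.
\end{example}

\section{Proving that a Family is not FC}
\label{sec:nonFC}

We use the following part of Poonen's theorem \cite{Poo}. Let $F_c$ be a union-closed FC-family with $\emptyset\in F_c$ and $\bigcup F_c=[n]$. Then there are real weights $w_i\ge0$ with sum $1$ such that
\begin{equation}\label{eq:poonen}
\bar w(B):=\sum_{A\in B}\Bigl(2\sum_{i\in A}w_i-1\Bigr)\ge0
\end{equation}
for every union-closed family $B$ over $[n]$ that contains $F_c$.

\begin{theorem}\label{thm:nonFC}
For $n\ge6$, let $N$ be the up-closure over $[n]$ of the sets $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,1,4,5\}$. Then $|N|=\frac{13}{64}2^n$, and $N\cup\{\emptyset\}$ is a union-closed nonFC-family.
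\end{theorem}

For $n=6$, the family $N$ is one of the maximal nonFC-families listed in \cite{MVZ}.

\section{Characteristic families}
\label{sec:char}

In \cite{MVZ}, every nonFC-family over six elements is covered by one of finitely many characteristic families. We prove a one-sided statement of this kind for all $n$. It gives a necessary condition for being nonFC, which is all that we need.

\subsection{Layers}

\begin{definition}
Let $z_1,\ldots,z_n$ be an ordering of $[n]$, and let $S_k=\{z_k,\ldots,z_n\}$, with $S_{n+1}=\emptyset$. The \emph{$k$-th layer} of a family $F$ over $[n]$ is
\[
P_k=\{Y\subseteq S_{k+1}:\ Y+z_k\in F\},
\]
regarded as a family over $S_{k+1}$.
\end{definition}

Every nonempty member of $F$ has the form $Y+z_k$, $Y\in P_k$, for exactly one $k$. If $F$ is union-closed, then so is every layer.

\begin{theorem}\label{thm:layers}
For every nonFC-family $F$ over $[n]$ there is an ordering of $[n]$ such that
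\[
|\up P_k|\le\lfloor2^{n-k}/3\rfloor\qquad(1\le k\le n).
\]
\end{theorem}

\begin{proof}
Start with $S_1=[n]$. Given $S_k$, Theorem~\ref{thm:FC} provides an element $z_k\in S_k$ with $|L_{z_k}^{S_k}(F)|<2^{n-k}/3$, since otherwise $F$ would be FC. Put $S_{k+1}=S_k-z_k$. By definition, $L_{z_k}^{S_k}(F)=\up P_k$. \qed
\end{proof}

\subsection{Shares of layers}

A layer may be far from being an up-set, and its share may be negative. The next lemma bounds the deficit by the size of the up-closure.

\begin{lemma}\label{lem:layer}
Let $P$ be a union-closed family over $S$ with $|\up P|\le2^{|S|}/3$. Then, for every integer $r\ge0$,
\[
\sh_S(P)\ge(3-r)\,|P|-2^{-r}\,|\up P|.
\]
\end{lemma}

\section{Dense families}
\label{sec:dense}

We now add up the shares of the layers, giving weight zero to $z_1$ and weight one to every other element.

\begin{theorem}\label{thm:share}
Let $n\ge10$, and let $F$ be a union-closed nonFC-family over $[n]$. Then there is an element $z\in[n]$ such that
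\[
\sh_{[n]-z}(F)\ge2|F|-\tfrac{5}{24}\,2^n.
\]
\end{theorem}

\begin{proof}
Take the ordering from Theorem~\ref{thm:layers}, let $z=z_1$, and put $v_k=|\up P_k|$. Let $\sigma_k$ be the contribution of the sets $Y+z_k$, $Y\in P_k$, to $\sh_{S_2}(F)$. Since $|S_2|=n-1$ and $|S_{k+1}|=n-k$,
\[
\sigma_1=\sh_{S_2}(P_1),\qquad
\sigma_k=\sh_{S_{k+1}}(P_k)+(3-k)|P_k|\quad(k\ge2).
\]
Apply Lemma~\ref{lem:layer} with $r=1,2,1$ to $P_1,P_2,P_3$ respectively, and with $r=0$ to the other layers. Using $|P_k|\le v_k\le2^{n-k}/3$, we get
\begin{align*}
\sigma_1-2|P_1|&\ge-v_1/2\ge-2^n/12,\\
\sigma_2-2|P_2|&\ge-v_2/4\ge-2^n/48,\\
\sigma_3-2|P_3|&\ge-v_3/2\ge-2^n/48,\\
\sigma_k-2|P_k|&\ge-(k-4)|P_k|-v_k\ge-(k-3)v_k\qquad(k\ge4).
\end{align*}
The empty set, if present, contributes $-(n-1)=2-(n+1)$. Therefore
\begin{equation}\label{eq:sum}
\sh_{S_2}(F)\ge2|F|-\frac{2^n}{8}-\Bigl((n+1)+\sum_{k=4}^n(k-3)v_k\Bigr).
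\end{equation}
We have $v_{n-2}\le1$ and $v_{n-1}=v_n=0$. As $n\ge10$,
\[
(n+1)+\sum_{k=n-2}^n(k-3)v_k\le2n-4\le\frac83(n-4)=\sum_{k=n-2}^{\infty}(k-3)\frac{2^{n-k}}3.
\]
So the bracket in \eqref{eq:sum} is at most $\sum_{k\ge4}(k-3)2^{n-k}/3=2^n/12$. Finally, $\frac18+\frac1{12}=\frac5{24}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $F$ be a union-closed family over $[n]$ with a nonempty member. If $|F|\ge\frac5{48}2^n$, then some element belongs to at least half of the members of $F$.
\end{theorem}

\begin{proof}
For $n\le11$ the conjecture holds without a size assumption \cite{BM}, so let $n\ge12$. If $F$ is an FC-family, then it has an abundant element. Otherwise Theorem~\ref{thm:share} gives $\sh_{[n]-z}(F)\ge0$ for some $z$, and an element of $[n]-z$ is abundant. \qed
\end{proof}

\section{Random families}
\label{sec:random}

Theorem~\ref{thm:nonFC} shows that a constant fraction of all sets may fail to be FC. For a typical family, fewer than $2^{n/2}$ sets are already enough.

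\begin{theorem}\label{thm:random}
Fix $c>0$, and let $F_c$ consist of $M=\lfloor2^{n/2-c\sqrt{n\ln n}}\rfloor$ independent, uniformly random subsets of $[n]$. As $n\to\infty$, the probability that $F_c$ is an FC-family tends to $1$ if $c<1/2$, and to $0$ if $c>1/2$.
\end{theorem}

\section{Conclusions and Further Work}
\label{sec:concl}

The combination of local configurations and averaging, developed for small universes, proves Frankl's conjecture over every universe down to density $5/48$. For example, a counterexample over $13$ elements, the next case proposed in \cite{MVZ}, has at most $853$ sets. Our arguments use no computer search, and they have not been checked in a proof assistant.

We do not expect $5/48$ to be the limit of the method. Theorem~\ref{thm:share} treats the layers separately, although each layer is also closed under unions with the members of $F$ that come from later layers. Moreover, Theorem~\ref{thm:FC} uses only equal weights. Either observation might lower the constant. The argument as it stands says nothing about families whose density tends to zero.

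\appendix

\section{Proofs of lemmas and theorems}

\subsection{Proof of Lemma~\ref{lem:iso}}

Let $e(s,m)$ be the value of $\partial$ on the first $s$ sets over $[m]$ in the binary order. By the edge-isoperimetric theorem, it suffices to prove both bounds for $e(s,m)$. We prove them together by induction on $m$. For $m=0$, both hypotheses force $s=0$. For $m\ge1$ and $0\le t\le2^{m-1}$, splitting on the last element gives
\[
e(t,m)=t+e(t,m-1),\qquad e(2^{m-1}+t,m)=2^{m-1}-t+e(t,m-1).
\]
If $s\le\frac13 2^m=\frac23 2^{m-1}$, the first identity and part 1 for $m-1$ give $e(s,m)\ge2s$. This proves part 2.

If $s\le2^{m-1}$, the first identity gives $e(s,m)\ge s$. In the remaining case of part 1, $s=2^{m-1}+t$ with $0<t\le\frac13 2^{m-1}$. The second identity and part 2 for $m-1$ then give $e(s,m)\ge2^{m-1}+t=s$. \qed

\subsection{Proof of Lemma~\ref{lem:absorb}}

Let $G$ be an up-set over $T$, where $|T|=m$, and put $\nu(R)=\partial^+R-|R|$. Checking each edge separately shows that $\nu$ is submodular:
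\[
\nu(R\cup R')+\nu(R\cap R')\le\nu(R)+\nu(R').
\]
Among the families disjoint from $G$ that minimize $\nu$, choose $R$ with the most members. We must show that $\nu(R)\ge0$.

First we show that $R$ is a down-set. Fix $j\in T$, and describe $R$ by the pair of families
\[
R_0=\{Y\in R:j\notin Y\},\qquad R_1=\{Y-j:j\in Y\in R\}
\]
over $T-j$. If $\nu'$ is the corresponding function over $T-j$, then
\[
\nu(R)=\nu'(R_0)+\nu'(R_1)+|R_0\setminus R_1|.
\]
Let $R'$ and $R''$ be described by the pairs $(R_0\cup R_1,R_1)$ and $(R_0,R_0\cap R_1)$. Both are disjoint from $G$, because $G$ is an up-set. For both, the last term of the formula is still $|R_0\setminus R_1|$. Submodularity of $\nu'$ gives $\nu(R')+\nu(R'')\le2\nu(R)$, so $R'$ is also a minimizer. Since $R'\supseteq R$, we have $R'=R$, that is, $R_1\subseteq R_0$. This holds for every $j$, so $R$ is a down-set and $\partial^+R=\partial R$.

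In case 1 we have $|R|\le\frac23 2^m$, and Lemma~\ref{lem:iso} gives $\nu(R)\ge0$.

In case 2, the image $\pi R$ under any permutation $\pi$ of $T$ is a minimizer. By submodularity so is $R\cup\pi R$, and hence $\pi R=R$. Thus $R$ is empty, or $R=\{Y:|Y|\le l\}$ for some $l\le k-1$. If $l\le(m-1)/2$, then $|R|\le2^{m-1}$ and Lemma~\ref{lem:iso} applies. Otherwise
\[
\partial R=m\binom{m-1}{l}\ge m\binom{m-1}{k-1}\ge2^m\ge|R|.
\]
In each case $\nu(R)\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:FC}}

The upper links are nonempty, so $S\subseteq\bigcup F_c$. It is therefore enough to prove $\sh_S(F)\ge0$; the last sentence of the theorem then follows from Lemma~\ref{lem:absorb}.

As in \cite{Poo}, group the members of $F$ by their part $K$ outside $S$. Then $\sh_S(F)$ is the sum of the shares of the nonempty families
\[
B=\{A\cap S:\ A\in F,\ A\setminus S=K\}.
\]
Each such $B$ is union-closed, and it is closed under unions with the members of $F_c$ that lie in $S$. Fix $B$, and take interiors and cells in $B$. By \eqref{eq:edges}, we must show that at least as many edges enter $B$ as leave it.

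\paragraph{Spreading the leaving edges}
For $i\in S$ and $Z\in B$, let
\[
R_i=\{Y\in\up B:\ i\notin Y,\ i\notin\intr(Y+i)\},\qquad c_i(Z)=|\{T\in C(Z):i\in T\}|.
\]
If $Y\in R_i$, then $\intr(Y+i)=\intr Y$. The members of $R_i$ with interior $Z$ are exactly the sets $(Z\cup T)-i$ with $i\in T\in C(Z)$, so there are $c_i(Z)$ of them. Define a function on $\pow(S-i)$ by
\[
\varphi_i(Y)=\begin{cases}1/c_i(\intr Y)&\text{if }Y\in R_i,\\0&\text{otherwise.}\end{cases}
\]
Since $C(Z)$ is a down-set, $c_i(Z)>0$ holds exactly when $\{i\}\in C(Z)$, that is, when $(Z,i)$ is an edge leaving $B$. Hence
\begin{equation}\label{eq:leave}
\partial^+B=\sum_{i\in S}\ \sum_{Y\subseteq S-i}\varphi_i(Y).
\end{equation}

\paragraph{Using absorption}
The family $R_i$ is disjoint from $L_i^S(F_c)$. Indeed, if $Y\in\up B$ and $i\in A\subseteq Y+i$ with $A\in F_c$, then $A\cup\intr Y$ is a member of $B$ that contains $i$ and lies in $Y+i$.

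So for every $\theta>0$ the family $R=\{Y:\varphi_i(Y)>\theta\}$ over $S-i$ satisfies $|R|\le\partial^+R$. Integrating over $\theta$ and using \eqref{eq:leave}, we obtain
\begin{equation}\label{eq:drops}
\partial^+B\le\sum_{i\in S}\ \sum_{Y\subseteq S-i}\ \sum_{j\in S\setminus(Y+i)}\max\{0,\ \varphi_i(Y)-\varphi_i(Y+j)\}.
\end{equation}

\paragraph{Assigning an entering edge to each term}
Consider a triple $(i,Y,j)$ whose term in \eqref{eq:drops} is positive. Then $Y\in R_i$. Put $Z=\intr(Y+i)$ and $Z'=\intr(Y+i+j)$. We have $Z\subseteq Z'$, and the term is at most $1/c_i(Z)$.

Suppose that $i\notin Z'$. Then $Y+j$ is a member of $R_i$ with interior $Z'$. By part 3 of Lemma~\ref{lem:cells}, $c_i(Z')\le c_i(Z)$, so the term is zero, a contradiction. Thus $i\in Z'$. Also $j\in Z'$, since otherwise $Z'\subseteq Y+i$, which forces $Z'=Z$.

Put $W=Z'-j$. Then $Z\subseteq W\subseteq Y+i$, so $\intr W=Z$. Since $i\in W\setminus Z$, we have $W\notin B$. Hence the edge $(W,j)$ enters $B$, and we assign the triple to this edge.

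\paragraph{Bounding the total assigned to one edge}
An edge $(W,j)$ that receives a triple determines $Z'=W+j$ and $Z=\intr W$. Let $t=|W\setminus Z|\ge1$. A triple assigned to this edge is determined by the element $i\in W\setminus Z$ and the set $(Y+i+j)\setminus Z'\in C(Z')$. So there are at most $t\,|C(Z')|$ such triples.

For $i\in W\setminus Z$, consider the sets $T_0\cup T$ with $i\in T_0\subseteq W\setminus Z$ and $T\in C(Z')$. They are distinct, and they belong to $C(Z)$ by parts 1 and 2 of Lemma~\ref{lem:cells}. Hence $c_i(Z)\ge2^{t-1}|C(Z')|$.

The terms assigned to $(W,j)$ therefore sum to at most $t/2^{t-1}\le1$. By \eqref{eq:drops}, $\partial^+B$ is at most the number of edges entering $B$. \qed

\subsection{Proof of Theorem~\ref{thm:nonFC}}

The members of $N$ are the sets that contain $0$ and $1$ and whose intersection with $\{2,3,4,5\}$ is not $\emptyset$, $\{4\}$ or $\{5\}$. So $|N|=13\cdot2^{n-6}$. The families
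\[
B=\pow\{2,\ldots,n-1\}\cup N,\qquad B_j=\pow([n]-j)\cup\up\{\{0,1,j\}\}\quad(2\le j<n)
\]
are union-closed and contain the union-closed family $N\cup\{\emptyset\}$. Suppose that this family is FC. Take weights satisfying \eqref{eq:poonen}, and put $u=w_0+w_1$. Counting occurrences of each element gives
\[
\bar w(B_j)=2^{n-3}(u-3w_j),\qquad \bar w(B)=2^{n-6}(-3u+3w_2+3w_3+w_4+w_5).
\]
The first formula gives $w_j\le u/3$ for all $j\ge2$. The second then gives $0\le-3u+8u/3$. So $u=0$ and all weights vanish, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:layer}}

Write $\|C\|=\sum_{T\in C}|T|$. We first show that a down-set $C$ with $s\ge1$ members satisfies
\begin{equation}\label{eq:down}
2\|C\|\le(r-1)s+2^{-r}s^2\qquad\text{for every integer }r\ge0.
\end{equation}
We use induction on $s$. For $s=1$ the claim is $0\le r-1+2^{-r}$, which holds.

For $s\ge2$, choose $i\in\bigcup C$. Let $C_0=\{T\in C:i\notin T\}$ and $C_1=\{T-i:i\in T\in C\}$. These are down-sets of sizes $s_0\ge s_1\ge1$, and $\|C\|=\|C_0\|+\|C_1\|+s_1$.

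If $s_0\ge2^r$, apply the induction hypothesis with $r$. The claim follows because $2s_1\le2^{-r}\cdot2s_0s_1$. Otherwise $r\ge1$, and $d=s_0-s_1$ satisfies $0\le d<2^r$. The induction hypothesis with $r-1$ gives
\[
2\|C\|\le(r-2)s+2^{-r}(s^2+d^2)+(s-d)\le(r-1)s+2^{-r}s^2.
\]
This proves \eqref{eq:down}.

Now take interiors and cells in $P$. Define $\psi(X)=1/|C(\intr X)|$ for $X\in\up P$, and $\psi(X)=0$ for the other subsets of $S$. By Lemma~\ref{lem:cells}, $\psi$ is increasing under inclusion and $\sum_X\psi(X)=|P|$.

For $\theta>0$, the family $Q_\theta=\{X:\psi(X)>\theta\}$ is an up-set contained in $\up P$. By \eqref{eq:edges} and part 2 of Lemma~\ref{lem:iso}, $\sh_S(Q_\theta)=\partial Q_\theta\ge2|Q_\theta|$. Integrating over $\theta$ and then summing cell by cell, we get
\[
2|P|\le\sum_X\psi(X)\bigl(2|X|-|S|\bigr)=\sh_S(P)+\sum_{Z\in P}\frac{2\|C(Z)\|}{|C(Z)|}.
\]
By \eqref{eq:down} and $\sum_Z|C(Z)|=|\up P|$, the last sum is at most $(r-1)|P|+2^{-r}|\up P|$. Rearranging proves the lemma. \qed

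\subsection{Proof of Theorem~\ref{thm:random}}

Fix $d$ strictly between $c$ and $1/2$, and put $k=\lceil n/2+d\sqrt{n\ln n}\rceil$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
m\binom{m-1}{k-1}=\Theta\bigl(2^n\,n^{1/2-2d^2}\bigr)\qquad\text{for }m\in\{n-1,n\}.
\end{equation}

\paragraph{The case $c<d<1/2$}
Let $i\in[n]$ and $Y\subseteq[n]-i$ with $|Y|\ge k$. A random set $A$ satisfies $i\in A\subseteq Y+i$ with probability at least $2^{k-n}$. So, for large $n$, the probability that $Y\notin L_i^{[n]}(F_c)$ is at most
\[
\exp(-M2^{k-n})\le\exp\bigl(-2^{(d-c)\sqrt{n\ln n}-1}\bigr)=o\bigl(1/(n2^n)\bigr).
\]
Hence, with probability tending to $1$, every upper link contains all sets of size at least $k$. By \eqref{eq:stirling} and case 2 of Lemma~\ref{lem:absorb}, the upper links are then absorbing for large $n$. Theorem~\ref{thm:FC} shows that $F_c$ is FC.

\paragraph{The case $1/2<d<c$}
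Let $U_0=\{X\subseteq[n]:|X|\ge k\}$, $U_1=(\up F_c)\setminus U_0$ and $U=U_0\cup U_1$. A fixed set of size below $k$ contains a member of $F_c$ with probability at most $M2^{k-n}=o(1/n)$. By Markov's inequality, $n|U_1|\le2^{n-2}$ with probability tending to $1$. Assume that this holds.

Since $U$ is an up-set, the families $B_i=\pow([n]-i)\cup U$ are union-closed and contain the union-closed family $U\cup\{\emptyset\}$. For any nonnegative weights with sum $1$,
\[
\sum_{i\in[n]}\bar w(B_i)=-2^{n-1}+\sum_{X\in U}|X|\Bigl(2\sum_{j\in X}w_j-1\Bigr).
\]
The sets of $U_1$ contribute at most $n|U_1|\le2^{n-2}$. By symmetry and \eqref{eq:stirling}, the sets of $U_0$ contribute
\[
\sum_{X\in U_0}\frac{|X|}{n}\bigl(2|X|-n\bigr)\le\sh_{[n]}(U_0)=n\binom{n-1}{k-1}=o(2^n).
\]
So for large $n$ the total is negative for all weights, and \eqref{eq:poonen} fails for some $B_i$. Thus $U\cup\{\emptyset\}$ is nonFC, and so is its subfamily $F_c$. \qed

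\end{document}
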